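\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oa}{\overline{a}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}

\title{A short existence proof for fully nonlinear mean field games with nondifferentiable Hamiltonians and Cordes coefficients}
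\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Sales and Smears for stationary fully nonlinear mean field games with nondifferentiable Hamiltonians. The hypotheses are theirs: a bounded convex domain, continuous data on a compact control set, uniform ellipticity with the Cordes condition, a completely continuous coupling on $L^2$, and a nonnegative source in the dual of $H^2\cap H^1_0$. We identify the player density as a supergradient of a concave Lipschitz functional, which removes the need for a well-posedness theory of the Kolmogorov--Fokker--Planck equation. Concavity follows from a comparison principle, which we derive from an obstacle problem for the Laplacian without approximating the coefficients or the domain. One application of the Hahn--Banach theorem then produces the diffusion coefficient of the partial differential inclusion. We also recover the a priori bounds, the equivalence with the variational inequality formulation and, for strictly monotone couplings, uniqueness.

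\medskip
\noindent\textbf{Keywords.} Mean field games, partial differential inclusions, Cordes condition, comparison principle, obstacle problem.

\medskip
\noindent\textbf{Mathematics Subject Classification.} 35Q89, 35J57, 35B50, 49N80.
\end{abstract}

\section{Introduction}

\subsection{Mean field games with controlled diffusion}

The theory of mean field games (MFG), due to Lasry \& Lions~\cite{LL} and to Huang, Malham\'e \& Caines~\cite{HMC}, describes equilibria among a continuum of players. It couples a Hamilton--Jacobi--Bellman (HJB) equation for the value function $u$ with a Kolmogorov--Fokker--Planck (KFP) equation for the density $m$. When the players control their volatility, the HJB equation is fully nonlinear. A stationary model, in which players enter a domain $\Omega\subset\R^d$ at rate $G$ and leave through its boundary, is
\begin{subequations}\label{eq:system}
\begin{alignat}{2}
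H(x,D^2u)&=F[m] &\quad&\text{in }\Omega,\\
-D^2:(\oa m)&=G,\quad -\oa\in\partial_MH(x,D^2u) &&\text{in }\Omega,\label{eq:system-b}\\
u=m&=0 &&\text{on }\partial\Omega.
\end{alignat}
\end{subequations}
Here $F$ is the coupling operator, $D^2{:}$ is the double divergence, and $\partial_MH$ is the subdifferential in $M$ of the Hamiltonian
\begin{equation}\label{eq:H}
H(x,M)\coloneqq\sup_{\alpha\in\cA}\{-a(x,\alpha):M-f(x,\alpha)\}.
\end{equation}

Games with controlled volatility were treated probabilistically by Lacker~\cite{Lacker}, and through linear programming by Dumitrescu, Leutscher \& Tankov~\cite{DLT}. On the PDE side, Andrade \& Pimentel~\cite{AP} considered systems of potential type, while Chowdhury, Jakobsen \& Krupski~\cite{CJK} considered differentiable Hamiltonians acting on a single local or nonlocal diffusion operator.

\subsection{Nondifferentiable Hamiltonians and main results}

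A supremum such as~\eqref{eq:H} need not be differentiable in $M$. For this reason \eqref{eq:system-b} is a partial differential inclusion (PDI), in which $\oa$ is one of the unknowns. Osborne \& Smears~\cite{OS1,OS2} developed this notion of solution for quasilinear systems.

For the system~\eqref{eq:system}, Sales \& Smears~\cite[Theorem~3.3]{SS} proved that a solution exists in $(H^2\cap H^1_0)\times L^2$ when $\Omega$ is bounded and convex, $a$ is uniformly elliptic and satisfies the Cordes condition, $F$ is completely continuous, and $G$ is nonnegative. Their central idea is to replace the PDI by an equivalent variational inequality (VI), which is stable under weak convergence of the densities. They also proved uniqueness for strictly monotone $F$.

Our purpose is to give a simpler proof of this existence theorem, with the same hypotheses and conclusions. We reprove the equivalence and uniqueness theorems along the way. The statements in Section~\ref{sec:main} are thus due to Sales \& Smears, whose proof is the only earlier one that we know. We keep their VI formulation and their use of Kakutani's theorem in the weak topology, but we assume none of their results.

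\subsection{Approach to the proof and relation to earlier work}

The simplification has three parts.

\emph{The density is a supergradient.} Let $U(g)$ solve the HJB equation with right-hand side $g$, and let $J(g)=\pair{G}{U(g)}$ be the total optimal cost of the entering players. This functional is concave, nondecreasing and Lipschitz on $L^2(\Omega)$, and the MFG system reduces to
\begin{equation}\label{eq:reduced}
m\in\partial^+J(F[m]),
\end{equation}
where $\partial^+$ is the superdifferential. The right-hand side is essentially the fixed point map of~\cite{SS}. There, its values are shown to be nonempty by selecting a measurable optimal control and solving a KFP equation with the theorem of Ne\v{c}as. Here they are nonempty because $J$ is concave and continuous, bounded because $J$ is Lipschitz, and made up of nonnegative functions because $J$ is nondecreasing. The underlying duality between running costs and occupation measures is familiar from the linear programming approach to control and games~\cite{FV,DLT,GHZZ}, although we need no result from that theory.

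\emph{The comparison principle comes from an obstacle problem.} The concavity of $J$ rests on a comparison principle in $H^2$, a space in which the Aleksandrov--Bakelman--Pucci (ABP) principle does not apply directly if $d\geq3$. The proof in~\cite[Appendix~A]{SS}, which builds on~\cite{SSZ}, mollifies the coefficients and approximates $\Omega$ by $C^{1,1}$ convex domains. It then applies Calder\'on--Zygmund theory and the ABP principle, and passes to the limit. We instead replace a subsolution by its least superharmonic majorant, and show that the Miranda--Talenti inequality forces this majorant to vanish.

Passing to an envelope is the idea behind the ABP principle itself, and behind its variants based on Hessian equations~\cite{KT,CTW}. Our construction of the majorant is the dual proof of the Lewy--Stampacchia inequality~\cite{LS}; see Mosco \& Troianiello~\cite{MT} and Gustafsson~\cite{Gus}. Maximum principles for equations of Cordes type were also studied by Chicco~\cite{Chicco}, whose argument we have not been able to compare with ours.

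\emph{The coefficient comes from the Hahn--Banach theorem.} In~\cite[Section~4]{SS}, the passage from the VI to the PDI first finds a selection of the subdifferential for each test function, by weak-$*$ compactness. A minimax argument then yields one selection that works for all of them. We obtain $\oa$ in one step, by extending a linear functional from Hessians to arbitrary matrix fields. This is the standard mechanism behind the subdifferential calculus of convex integral functionals~\cite{Rock,ET}, written out so that no measurable selection theorem is needed.

Beyond elementary facts about Hilbert and Sobolev spaces, the proof uses the Hahn--Banach theorem, the fixed point theorems of Banach and Kakutani, and the $H^2$ theory of the Laplacian on convex domains.

The paper is arranged as follows. Section~\ref{sec:notation} fixes the setting and Section~\ref{sec:main} states the results. The equivalence of the two formulations is proved in Section~\ref{sec:equiv}. Section~\ref{sec:cordes} treats the comparison principle and the HJB equation, and Section~\ref{sec:exist} proves existence and uniqueness.

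\section{Notation and setting of the problem}\label{sec:notation}

Throughout, $\Omega\subset\R^d$, $d\geq1$, is nonempty, bounded and open. We write $\Sym$ for the real symmetric $d\times d$ matrices, with Frobenius product $A:B$ and norm $|A|$. The symbols $(\cdot,\cdot)$ and $\norm{\cdot}$ denote the $L^2(\Omega)$ inner product and norm for scalar, vector or matrix fields. Pointwise relations between measurable functions are meant almost everywhere. We set $t^\pm=\max\{\pm t,0\}$, and $L^2_+(\Omega)$ is the cone of nonnegative functions in $L^2(\Omega)$.

Let $V\coloneqq H^2(\Omega)\cap H^1_0(\Omega)$, with the $H^2$ norm. The source is a functional $G\in V^*$. It is \emph{nonnegative} if $\pair{G}{v}\geq0$ whenever $v\in V$ and $v\geq0$.

The coupling is a map $F\colon L^2(\Omega)\to L^2(\Omega)$. It is \emph{completely continuous} if $m_j\rightharpoonup m$ weakly implies $F[m_j]\to F[m]$ strongly. It is \emph{strictly monotone on $L^2_+(\Omega)$} if $(F[m_1]-F[m_2],m_1-m_2)>0$ for all distinct $m_1,m_2\in L^2_+(\Omega)$.

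\subsection{The Hamiltonian}

In~\eqref{eq:H}, $\cA$ is a nonempty compact metric space, the functions $a\colon\overline\Omega\times\cA\to\Sym$ and $f\colon\overline\Omega\times\cA\to\R$ are continuous, and $a$ is positive semidefinite. Hence $H$ is continuous, and $H(x,\cdot)$ is convex and Lipschitz with constant $L\coloneqq\max|a|$. In particular $H[v]\coloneqq H(\cdot,D^2v)$ lies in $L^2(\Omega)$ for $v\in V$. The subdifferential is
\[
\partial_MH(x,M)\coloneqq\{A\in\Sym: A:W\leq H(x,M+W)-H(x,M)\ \ \forall W\in\Sym\}.
\]
Taking $W=A$ shows that its elements satisfy $|A|\leq L$.

\subsection{The two formulations}

A pair $(u,m)\in V\times L^2(\Omega)$ is a \emph{PDI solution} if there is $\oa\in L^\infty(\Omega;\Sym)$ with $-\oa(x)\in\partial_MH(x,D^2u(x))$ for a.e.\ $x$, such that
\begin{equation}\label{eq:PDI}
H[u]=F[m],\qquad (m,-\oa:D^2v)=\pair{G}{v}\quad\forall v\in V.
\end{equation}
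A pair $(u,m)\in V\times L^2_+(\Omega)$ is a \emph{VI solution} if
\begin{equation}\label{eq:VI}
H[u]=F[m],\qquad \pair{G}{v-u}\leq(m,H[v]-H[u])\quad\forall v\in V.
\end{equation}
Only the second definition imposes a sign on $m$.

\subsection{The Cordes condition}

Fix $0<\unu\leq\onu$ and $\varepsilon\in(0,1]$, and let
\[
\cC\coloneqq\bigl\{b\in\Sym:\ \unu I\leq b\leq\onu I,\ \ \sqrt{d-1+\varepsilon}\,|b|\leq\Tr b\bigr\}.
\]
The last inequality is the Cordes condition~\cite{Cordes}. The set $\cC$ is compact. It is also convex, since the norm is convex and the trace is linear.

\begin{assumption}\label{ass}
The domain $\Omega$ is convex, the coefficient $a$ takes its values in $\cC$, and $G$ is nonnegative.
\end{assumption}

\section{Main results}\label{sec:main}

The following four statements correspond to those with the same numbers in~\cite{SS}. The setting of Section~\ref{sec:notation} is always in force, but Assumption~\ref{ass} is imposed only where indicated.

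\subsection{Equivalence of the formulations}

\begin{theorem}[Equivalence]\label{thm:equiv}
A pair $(u,m)\in V\times L^2_+(\Omega)$ is a PDI solution if and only if it is a VI solution.
\end{theorem}

\begin{corollary}\label{cor:equiv}
Under Assumption~\ref{ass}, every PDI solution has $m\geq0$. The PDI and VI problems then have the same solutions.
\end{corollary}

We prove the theorem in Section~\ref{sec:equiv} and the corollary in Section~\ref{sec:positive}.

\subsection{Existence}

\begin{theorem}[Existence]\label{thm:exist}
Suppose that Assumption~\ref{ass} holds and that $F$ is completely continuous. Then the PDI problem, and equivalently the VI problem, has a solution $(u,m)\in V\times L^2_+(\Omega)$. Every solution satisfies
\begin{subequations}\label{eq:bounds}
\begin{align}
\norm{m}&\leq R\coloneqq C_*\norm{G}_{V^*},\label{eq:bound-m}\\
\norm{u}_{H^2(\Omega)}&\leq C_*\Bigl(\sup_{\norm{n}\leq R}\norm{F[n]}+(\diam\Omega)^{d/2}\max|f|\Bigr)<\infty,\label{eq:bound-u}
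\end{align}
\end{subequations}
where $C_*$ depends only on $d$, $\diam\Omega$, $\unu$ and $\varepsilon$.
\end{theorem}

No monotonicity or growth condition is placed on $F$. The proof is in Section~\ref{sec:exist-proof}.

\subsection{Uniqueness}

\begin{theorem}[Uniqueness]\label{thm:unique}
Suppose that Assumption~\ref{ass} holds and that $F$ is strictly monotone on $L^2_+(\Omega)$. Then the PDI problem, and equivalently the VI problem, has at most one solution.
\end{theorem}

The proof is in Section~\ref{sec:unique-proof}.

\section{Equivalence of the two formulations}\label{sec:equiv}

We use the Hahn--Banach theorem for a convex majorant~\cite[Theorem~III.5]{RS}. In the version below, the bound on $P$ makes the extension continuous, so that it has a Riesz representative.

\begin{theorem}[Hahn--Banach]\label{thm:HB}
Let $X$ be a real Hilbert space, and let $P\colon X\to\R$ be convex with $P\leq C\norm{\cdot}_X$ for some $C$. Let $\ell$ be a linear functional on a subspace $Y\subset X$, with $\ell\leq P$ on $Y$. Then there is $\sigma\in X$ such that $(\sigma,\cdot)_X=\ell$ on $Y$ and $(\sigma,\cdot)_X\leq P$ on $X$.
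\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For a PDI solution we have $-\oa:D^2(v-u)\leq H[v]-H[u]$ for all $v\in V$. Multiplying by $m\geq0$ and integrating gives~\eqref{eq:VI}.

Conversely, let $(u,m)$ be a VI solution. Set $\chi\coloneqq\one_{\{m>0\}}$ and $\rho\coloneqq m+1-\chi$, so that $\rho\in L^2(\Omega)$, $\rho>0$ and $m=\rho\chi$. On $X=L^2(\Omega;\Sym)$, define
\[
P(N)\coloneqq\int_\Omega\rho\,\bigl(H(x,D^2u+N)-H(x,D^2u)\bigr)\,\mathrm{d}x.
\]
This functional is convex, and $|P(N)|\leq L\norm{\rho}\norm{N}$. By~\eqref{eq:VI},
\[
\pair{G}{v}\leq(m,H[u+v]-H[u])=P(\chi D^2v)\qquad\forall v\in V.
\]
If $\chi D^2v=0$, this inequality for $\pm v$ gives $\pair{G}{v}=0$. Hence $\ell(\chi D^2v)\coloneqq\pair{G}{v}$ is a well-defined linear functional on $Y=\{\chi D^2v:v\in V\}$, and $\ell\leq P$ on $Y$.

Let $\sigma$ be given by Theorem~\ref{thm:HB}, and put $\oa\coloneqq-\sigma/\rho$. Then
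\[
(m,-\oa:D^2v)=(\sigma,\chi D^2v)=\pair{G}{v}\qquad\forall v\in V.
\]
Next fix $W\in\Sym$. Since $(\sigma,\one_EW)\leq P(\one_EW)$ for every measurable $E\subset\Omega$, and since $\rho>0$, we have
\[
-\oa(x):W\leq H(x,D^2u(x)+W)-H(x,D^2u(x))\qquad\text{for a.e. }x.
\]
Outside one null set this holds for all $W$ with rational entries, and hence for all $W$ by continuity. Thus $-\oa(x)\in\partial_MH(x,D^2u(x))$ for a.e.\ $x$. In particular $|\oa|\leq L$, and $(u,m)$ is a PDI solution.
\end{proof}

\section{Operators with Cordes coefficients}\label{sec:cordes}

In this section $\Omega$ is convex. It is classical that $\Delta\colon V\to L^2(\Omega)$ is then bijective~\cite[Theorem~3.2.1.2]{Grisvard}, and that
\begin{equation}\label{eq:MT}
\norm{D^2v}\leq\norm{\Delta v},\qquad \norm{v}_{H^2(\Omega)}\leq C_\Omega\norm{\Delta v}\qquad\forall v\in V,
\end{equation}
with $C_\Omega$ depending only on $d$ and $\diam\Omega$. The first bound is the inequality of Kadlec, Miranda and Talenti; see~\cite{Kadlec} or~\cite[Theorem~2]{SmSu1}. The second follows from it and Poincar\'e's inequality. We set
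\[
\kappa\coloneqq\sqrt{1-\varepsilon}<1,\qquad C_*\coloneqq\frac{C_\Omega}{\unu(1-\kappa)}.
\]

\subsection{A maximum principle}

\begin{lemma}\label{lem:max}
If $z\in V$ satisfies $-\Delta z\leq\kappa|D^2z|$, then $z\leq0$.
\end{lemma}

\begin{proof}
Let $q\coloneqq(-\Delta z)^+$. The set $\{w\in V:0\leq-\Delta w\leq q\}$ is nonempty, convex, closed and bounded in $V$. The convex continuous functional $\norm{\nabla(w-z)}^2$ therefore has a minimizer $w$ on this set. Write $\mu\coloneqq-\Delta w$. After an integration by parts, and since $\Delta$ is onto, the optimality condition reads
\[
(w-z,\eta-\mu)\geq0\qquad\text{for all }\eta\in L^2(\Omega)\text{ with }0\leq\eta\leq q.
\]
For $\eta=q\one_{\{w<z\}}$ the integrand is nonpositive, so it vanishes. Thus
\[
\mu=0\ \text{ on }\{w>z\},\qquad \mu=q\ \text{ on }\{w<z\}.
\]
As $(z-w)^+\in H^1_0(\Omega)$, the second identity gives
\[
\norm{\nabla(z-w)^+}^2=(-\Delta z-q,(z-w)^+)\leq0,
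\]
and so $z\leq w$.

The gradient of an $H^1$ function vanishes a.e.\ on its zero set~\cite[Lemma~7.7]{GT}. Applying this to $w-z$ and then to its first derivatives, we get $D^2w=D^2z$ on $\{w=z\}$. On that set the hypothesis becomes $\mu\leq\kappa|D^2w|$, and elsewhere $\mu=0$. Hence $0\leq-\Delta w\leq\kappa|D^2w|$ in $\Omega$, and \eqref{eq:MT} yields $\norm{\Delta w}\leq\kappa\norm{\Delta w}$. It follows that $w=0$, and therefore $z\leq0$.
\end{proof}

\subsection{The HJB equation}

To treat nonlinear and linear equations together, consider an operator $\cH\colon V\to L^2(\Omega)$ of the form
\begin{equation}\label{eq:general}
\cH[v]=\sup_{i\in\mathbb{N}}\{-a_i:D^2v-f_i\},
\end{equation}
where the $a_i\colon\Omega\to\cC$ and $f_i\colon\Omega\to\R$ are measurable and the $f_i$ are uniformly bounded. Under Assumption~\ref{ass} the operator $H[\cdot]$ has this form, because the supremum in~\eqref{eq:H} may be taken over a dense sequence in $\cA$.

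The solvability argument below combines the renormalization of Smears \& S\"uli~\cite{SmSu2} with Campanato's contraction method~\cite{Camp}; see also the survey~\cite{Sprekeler}.

\begin{lemma}\label{lem:HJB}
The operator~\eqref{eq:general} is a bijection from $V$ to $L^2(\Omega)$. For all $u,v\in V$,
\begin{gather}
\norm{u-v}_{H^2(\Omega)}\leq C_*\norm{\cH[u]-\cH[v]},\label{eq:stab}\\
\cH[u]\leq\cH[v]\quad\Longrightarrow\quad u\leq v.\label{eq:comp}
\end{gather}
\end{lemma}

\begin{proof}
Let $\gamma_i\coloneqq\Tr a_i/|a_i|^2$. The definition of $\cC$ gives
\[
1/\onu\leq\gamma_i\leq1/\unu,\qquad |I-\gamma_ia_i|^2=d-\frac{(\Tr a_i)^2}{|a_i|^2}\leq\kappa^2.
\]
For $g\in L^2(\Omega)$, put $B_g[v]\coloneqq\sup_i\gamma_i(-a_i:D^2v-f_i-g)$. By the bounds on $\gamma_i$, the value of $B_g[v]$ at each point lies between $(\cH[v]-g)/\onu$ and $(\cH[v]-g)/\unu$. Moreover $B_g[v]+\Delta v$ is a supremum of affine functions of $D^2v$ with slopes $I-\gamma_ia_i$, so
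\begin{equation}\label{eq:near}
\bigl|B_g[u]-B_g[v]+\Delta(u-v)\bigr|\leq\kappa|D^2(u-v)|.
\end{equation}
By~\eqref{eq:MT}, the map $v\mapsto v+\Delta^{-1}B_g[v]$ is therefore a contraction of $V$ in the complete norm $\norm{\Delta\,\cdot\,}$. Its fixed points are the solutions of $B_g[v]=0$, that is, of $\cH[v]=g$. Banach's theorem shows that $\cH$ is bijective.

Now let $u,v\in V$, and take $g=\cH[v]$ and $z=u-v$. Then $B_g[v]=0$, and \eqref{eq:near} becomes $|B_g[u]+\Delta z|\leq\kappa|D^2z|$. With~\eqref{eq:MT}, this gives
\[
(1-\kappa)\norm{\Delta z}\leq\norm{B_g[u]}\leq\norm{\cH[u]-\cH[v]}/\unu,
\]
and \eqref{eq:stab} follows. If $\cH[u]\leq\cH[v]$, then $B_g[u]\leq0$ and so $-\Delta z\leq\kappa|D^2z|$. Lemma~\ref{lem:max} now gives~\eqref{eq:comp}.
\end{proof}

\begin{remark}
For a constant sequence $a_i=\oa$ and $f_i=0$, the implication~\eqref{eq:comp} is the linear comparison principle of~\cite[Theorem~5.4]{SS}.
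\end{remark}

\subsection{Nonnegativity of the density}\label{sec:positive}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Let $(u,m)$ be a PDI solution with coefficient $\oa$. For a.e.\ $x$ and all $W\in\Sym$,
\[
-\oa(x):W\leq H(x,D^2u(x)+W)-H(x,D^2u(x))\leq\max_{b\in\cC}(-b:W).
\]
No hyperplane strictly separates $\oa(x)$ from the compact convex set $\cC$, so $\oa(x)\in\cC$. Lemma~\ref{lem:HJB}, applied to $\cH[v]=-\oa:D^2v$, provides $v\in V$ with $-\oa:D^2v=m^-$ and $v\geq0$. Then
\[
0\leq\pair{G}{v}=(m,m^-)=-\norm{m^-}^2.
\]
Thus $m\geq0$, and Theorem~\ref{thm:equiv} gives the second assertion.
\end{proof}

\section{Existence and uniqueness of solutions}\label{sec:exist}

\subsection{Reduction to a concave functional}

Let Assumption~\ref{ass} hold. By Lemma~\ref{lem:HJB}, the operator $H[\cdot]$ has an inverse $U\colon L^2(\Omega)\to V$. For $g\in L^2(\Omega)$, define $J(g)\coloneqq\pair{G}{U(g)}$ and
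\begin{equation}\label{eq:super}
\partial^+J(g)\coloneqq\{m\in L^2(\Omega):J(h)-J(g)\leq(m,h-g)\ \ \forall h\in L^2(\Omega)\}.
\end{equation}
Let $\cB$ be the closed ball of $L^2(\Omega)$ with centre $0$ and radius $R=C_*\norm{G}_{V^*}$.

\begin{lemma}\label{lem:J}
For every $g\in L^2(\Omega)$, the set $\partial^+J(g)$ is a nonempty convex subset of $\cB\cap L^2_+(\Omega)$. A pair $(u,m)$ is a VI solution if and only if $u=U(F[m])$ and $m\in\partial^+J(F[m])$.
\end{lemma}

\begin{proof}
By~\eqref{eq:stab}, $J$ is Lipschitz with constant $R$. By~\eqref{eq:comp} and the nonnegativity of $G$, it is nondecreasing. For $t\in[0,1]$, the convexity of $H$ gives
\[
H[tU(g)+(1-t)U(h)]\leq tg+(1-t)h.
\]
Hence $tU(g)+(1-t)U(h)\leq U(tg+(1-t)h)$ by~\eqref{eq:comp}. Applying $G$ shows that $J$ is concave.

Theorem~\ref{thm:HB}, with $Y=\{0\}$ and $P(\varphi)=J(g)-J(g-\varphi)$, now provides an element of $\partial^+J(g)$. This set is convex by its definition. If $m\in\partial^+J(g)$, the choices $h=g+m^-$ and $h=g-m$ give
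\[
\norm{m^-}^2\leq J(g)-J(g+m^-)\leq0,\qquad \norm{m}^2\leq J(g)-J(g-m)\leq R\norm{m}.
\]
Thus $m\geq0$ and $m\in\cB$.

Finally, the equation $H[u]=F[m]$ means that $u=U(F[m])$. When it holds, the bijective substitution $h=H[v]$ turns the inequality in~\eqref{eq:VI} into the one in~\eqref{eq:super}, with $g=F[m]$.
\end{proof}

\subsection{Proof of existence}\label{sec:exist-proof}

We use Kakutani's theorem in the form due to Fan~\cite{Fan} and Glicksberg~\cite{Glick}.

\begin{theorem}[Kakutani--Fan--Glicksberg]\label{thm:KFG}
Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. If a set-valued map $\Phi\colon K\rightrightarrows K$ has nonempty convex values and a closed graph, then $m\in\Phi(m)$ for some $m\in K$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
In the weak topology, $\cB$ is compact and metrizable. By Lemma~\ref{lem:J}, the values of $\Phi(m)\coloneqq\partial^+J(F[m])$ are nonempty convex subsets of $\cB$. Suppose that $m_j\rightharpoonup m$ and $n_j\rightharpoonup n$ in $\cB$, with $n_j\in\Phi(m_j)$. Since $F[m_j]\to F[m]$ strongly, we may pass to the limit in
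\[
J(h)-J(F[m_j])\leq(n_j,h-F[m_j])\qquad\forall h\in L^2(\Omega),
\]
and we obtain $n\in\Phi(m)$. The graph of $\Phi$ is thus closed, and Theorem~\ref{thm:KFG} gives a solution $m$ of~\eqref{eq:reduced}. By Lemma~\ref{lem:J} and Theorem~\ref{thm:equiv}, the pair $(U(F[m]),m)$ is both a VI solution and a PDI solution.

Any solution $(u,m)$ of either problem has $m\in\cB$, by Corollary~\ref{cor:equiv} and Lemma~\ref{lem:J}. This is~\eqref{eq:bound-m}. Taking $v=0$ in~\eqref{eq:stab} gives $\norm{u}_{H^2(\Omega)}\leq C_*\norm{F[m]-H[0]}$. Since $|H[0]|\leq\max|f|$ and $\Omega$ has measure at most $(\diam\Omega)^d$, the bound~\eqref{eq:bound-u} follows. The supremum there is finite because $n\mapsto\norm{F[n]}$ is weakly continuous on the weakly compact set $\cB$.
\end{proof}

\subsection{Proof of uniqueness}\label{sec:unique-proof}

In this setting, the argument of Lasry \& Lions~\cite{LL} amounts to the monotonicity of $-\partial^+J$.

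\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $(u_1,m_1)$ and $(u_2,m_2)$ be solutions, and set $g_i=F[m_i]$. By Corollary~\ref{cor:equiv} and Lemma~\ref{lem:J}, we have $m_i\geq0$ and $m_i\in\partial^+J(g_i)$. Therefore
\[
(m_1,g_1-g_2)\leq J(g_1)-J(g_2)\leq(m_2,g_1-g_2).
\]
Hence $(F[m_1]-F[m_2],m_1-m_2)\leq0$, which forces $m_1=m_2$. Then $u_1=U(g_1)=U(g_2)=u_2$.
\end{proof}

\section*{Conclusion}

On a bounded convex domain, with uniformly elliptic Cordes coefficients and a nonnegative source, the system~\eqref{eq:system} is equivalent to the single inclusion $m\in\partial^+J(F[m])$ for a concave Lipschitz functional $J$. Existence for completely continuous couplings and uniqueness for strictly monotone ones then follow from basic properties of superdifferentials. The Cordes condition and the convexity of the domain are needed only to show that the operators~\eqref{eq:general} have Lipschitz, order-preserving inverses, and both properties come from the $H^2$ theory of the Laplacian.

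\begin{thebibliography}{99}

\bibitem{AP} P.~Andrade and E.~Pimentel, \emph{Stationary fully nonlinear mean-field games}, J. Anal. Math. 145 (2021), 335--356.

\bibitem{Camp} S.~Campanato, \emph{Un risultato relativo ad equazioni ellittiche del secondo ordine di tipo non variazionale}, Ann. Scuola Norm. Sup. Pisa (3) 21 (1967), 701--707.

\bibitem{CTW} S.~Chen, N.~S. Trudinger and X.-J. Wang, \emph{Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients}, arXiv:2610.23596, 2026.

\bibitem{Chicco} M.~Chicco, \emph{Principio di massimo per soluzioni di equazioni ellittiche del secondo ordine di tipo Cordes}, Ann. Mat. Pura Appl. (4) 100 (1974), 239--258.

\bibitem{CJK} I.~Chowdhury, E.~R. Jakobsen and M.~Krupski, \emph{On fully nonlinear parabolic mean field games with nonlocal and local diffusions}, SIAM J. Math. Anal. 56 (2024), 6302--6336.

\bibitem{Cordes} H.~O. Cordes, \emph{\"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen}, Math. Ann. 131 (1956), 278--312.

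\bibitem{DLT} R.~Dumitrescu, M.~Leutscher and P.~Tankov, \emph{Control and optimal stopping mean field games: a linear programming approach}, Electron. J. Probab. 26 (2021); arXiv:2011.11533.

\bibitem{ET} I.~Ekeland and R.~Temam, \emph{Convex Analysis and Variational Problems}, SIAM, 1999.

\bibitem{Fan} K.~Fan, \emph{Fixed-point and minimax theorems in locally convex topological linear spaces}, Proc. Nat. Acad. Sci. USA 38 (1952), 121--126.

\bibitem{FV} W.~H. Fleming and D.~Vermes, \emph{Convex duality approach to the optimal control of diffusions}, SIAM J. Control Optim. 27 (1989), 1136--1155.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{Glick} I.~L. Glicksberg, \emph{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc. Amer. Math. Soc. 3 (1952), 170--174.

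\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, SIAM, 2011.

\bibitem{GHZZ} X.~Guo, A.~Hu, J.~Zhang and Y.~Zhang, \emph{Continuous-time mean field games: a primal-dual characterization}, arXiv:2503.01042, 2025.

\bibitem{Gus} B.~Gustafsson, \emph{A simple proof of the regularity theorem for the variational inequality of the obstacle problem}, Nonlinear Anal. 10 (1986), 1487--1490.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--252.

\bibitem{Kadlec} J.~Kadlec, \emph{On the regularity of the solution of the Poisson problem on a domain with boundary locally similar to the boundary of a convex open set} (in Russian), Czechoslovak Math. J. 14 (1964), 386--393.

\bibitem{KT} H.-J. Kuo and N.~S. Trudinger, \emph{New maximum principles for linear elliptic equations}, Indiana Univ. Math. J. 56 (2007), 2439--2452.

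\bibitem{Lacker} D.~Lacker, \emph{Mean field games via controlled martingale problems: existence of Markovian equilibria}, Stochastic Process. Appl. 125 (2015), 2856--2894.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{LS} H.~Lewy and G.~Stampacchia, \emph{On the smoothness of superharmonics which solve a minimum problem}, J. Analyse Math. 23 (1970), 227--236.

\bibitem{MT} U.~Mosco and G.~M. Troianiello, \emph{On the smoothness of solutions of unilateral Dirichlet problems}, Boll. Un. Mat. Ital. (4) 8 (1973), 57--67.

\bibitem{OS1} Y.~A.~P. Osborne and I.~Smears, \emph{Analysis and numerical approximation of stationary second-order mean field game partial differential inclusions}, SIAM J. Numer. Anal. 62 (2024), 138--166.

\bibitem{OS2} Y.~A.~P. Osborne and I.~Smears, \emph{Regularization of stationary second-order mean field game partial differential inclusions}, SIAM J. Math. Anal. 57 (2025), 5189--5215.

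\bibitem{RS} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed., Academic Press, 1980.

\bibitem{Rock} R.~T. Rockafellar, \emph{Integrals which are convex functionals}, Pacific J. Math. 24 (1968), 525--539.

\bibitem{SS} T.~Sales and I.~Smears, \emph{Fully nonlinear second-order mean field games with nondifferentiable Hamiltonians}, arXiv:2511.12780, 2025.

\bibitem{SmSu1} I.~Smears and E.~S\"uli, \emph{Discontinuous Galerkin finite element approximation of nondivergence form elliptic equations with Cord\`es coefficients}, SIAM J. Numer. Anal. 51 (2013), 2088--2106.

\bibitem{SmSu2} I.~Smears and E.~S\"uli, \emph{Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients}, SIAM J. Numer. Anal. 52 (2014), 993--1016.

\bibitem{Sprekeler} T.~Sprekeler, \emph{A Cordes framework for stationary Fokker--Planck--Kolmogorov equations}, arXiv:2601.14548, 2026.

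\bibitem{SSZ} T.~Sprekeler, E.~S\"uli and Z.~Zhang, \emph{Finite element approximation of stationary Fokker--Planck--Kolmogorov equations with application to periodic numerical homogenization}, SIAM J. Numer. Anal. 63 (2025).

\end{thebibliography}

\end{document}
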